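# Influence Functions of Robust Portfolios from a Single Linearization

Claude

*Autonomous unpublished manuscript*

DeMiguel and Nogales describe the sensitivity of their M- and S-portfolios by two linear systems for the influence functions. We give a short proof of both. After division by the scale, the two portfolios satisfy the same vector equation, and the optimality condition for the scale says only that the budget multiplier equals the scale. One linearization then yields both systems. The result holds whenever the influence functions exist, for a twice continuously differentiable loss, under a local integrability condition. This condition is met, for instance, if the loss has a bounded second derivative and the returns have finite variance. The original statements contain no such condition, and we show that they fail without one. We also correct a sign. When the systems are nonsingular, the same equation gives local existence and closed forms. These show that, contrary to a claim in the original paper, the S-portfolio weights with Tukey's loss have an unbounded influence function even for two independent normal assets.

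*Key words:* Portfolio choice, robust statistics, influence function, S-estimators.

## 1. Introduction

An investor who minimizes an estimate of portfolio risk needs to know how far one unusual return can move the resulting weights. DeMiguel and Nogales (2009), hereafter DN, study this question for portfolios that minimize an M- or S-estimator of risk. Their main analytical results, Theorems 1 and 2, state that the influence functions (IFs) of these portfolios solve two explicit linear systems, with three and five block rows. They obtain the systems by differentiating the eight optimality conditions one at a time. (We refer throughout to their manuscript OPRE-2007-02-106, which we have not compared with the journal version.)

This paper contributes in three ways. The first contribution is a simpler proof. Dividing the weights and the location by the scale makes the argument of the loss linear in the unknowns. The M- and S-portfolios then share one vector equation, and the most laborious of the five S-conditions reduces to $\lambda=s$, where $\lambda$ is the budget multiplier and $s$ is the scale. As a result, the score function is differentiated only once for both theorems. The proof uses dominated convergence and elementary algebra, and it allows the systems to be singular.

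The second contribution is to state the theorems correctly, because they are not true exactly as printed. The IF of $\lambda$ must enter with the opposite sign. Also, DN exchange differentiation and integration on the strength of the smoothness of the loss alone, and we give a heavy-tailed example in which both the exchange and the conclusion fail. We justify the exchange by a standard integrability condition and use that condition for nothing else in the proof. Our argument therefore applies wherever the original one is valid.

The third contribution is to solve the systems when they are nonsingular. This corrects the formula in DN's Proposition 1. It also disproves their Proposition 2, which asserts that the S-portfolio weights have a bounded IF.

Several earlier works are close to ours. The shortest previous route we know is the general formula for the IF of a root of an estimating equation; see Hampel et al. (1986) and Fasano et al. (2012, equation (5.9)). That formula assumes a nonsingular Jacobian and leaves it to be computed, which is most of the work for S-portfolios. Fasano et al. (2012, Section 7.4) do the computation for regression, including the derivatives with respect to the scale, and Lopuhaä et al. (2022) treat S-estimators in more general linear models. Our proof of Theorem 1 is the classical calculation behind this formula, and we claim no novelty for it. The simplification is that Theorem 2 then needs no further Jacobian.

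Other ingredients also have precedents. That S-estimators satisfy M-type equations goes back to Rousseeuw and Yohai (1984); see also Lopuhaä (1989). Division by a scale variable is the device of Charnes and Cooper (1962) in fractional programming and of Olsen (1978) for the Tobit model. Unbounded IFs are known for regression S-estimators (Fasano et al. 2012, Section 6) and for projection-pursuit directions (Croux and Ruiz-Gazen 2005).

Section 2 puts the two portfolios in a common form. Section 3 states the results, and Section 4 concludes. The complete proof of the two theorems consists of identities (3)–(4) and Appendices A.1 and A.3.

## 2. The robust portfolios

In this section, we recall the two portfolios and rewrite their optimality conditions. Let $R\in\mathbb R^N$ be the vector of asset returns, $F$ its distribution, and $e$ the vector of ones. The loss $\rho$ is twice continuously differentiable, and $\psi=\rho'$ is the score. We write $\psi_Z$ for $\psi(Z)$, and likewise for $\psi'$ and $\rho$. An optimality condition is understood to include the integrability of its terms.

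### 2.1. M-portfolios

The M-portfolio minimizes $E\rho(w^\top R-m)$ over $(m,w)$ subject to $e^\top w=1$. With $Z=w^\top R-m$, its optimality conditions are

$$E(\psi_Z)=0,\qquad E(\psi_ZR)=\lambda e,\qquad e^\top w=1. \tag{1}$$

### 2.2. S-portfolios

Now let $Z=(w^\top R-m)/s$ with $s>0$. The S-portfolio minimizes $s$ subject to $E(\rho_Z)=K$ and $e^\top w=1$. Its optimality conditions, with multipliers $\nu$ and $\lambda$, are

$$\begin{gathered}
\tfrac{\nu}{s}E(\psi_Z)=0,\qquad 1+\tfrac{\nu}{s}E(\psi_ZZ)=0,\qquad -\tfrac{\nu}{s}E(\psi_ZR)=\lambda e,\\
E(\rho_Z)=K,\qquad e^\top w=1.
\end{gathered} \tag{2}$$

In the examples, as in DN, $K=E\rho(\xi)$ for a standard normal $\xi$, and the S-loss is Tukey's biweight. This loss has $\rho(0)=0$ and score $\psi(z)=z(1-z^2/c^2)^2$ for $|z|\le c$, with $\psi(z)=0$ otherwise.

### 2.3. A common form

Put $\gamma=-\nu/s$ for the S-portfolio and $\gamma=s=1$ for the M-portfolio. Define

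$$X=\begin{pmatrix}-1\\ R\end{pmatrix},\qquad a=\begin{pmatrix}0\\ e\end{pmatrix},\qquad v=\frac1s\begin{pmatrix}m\\ w\end{pmatrix},$$

so that $Z=v^\top X$ in both cases. Conditions (1) become

$$\gamma E(\psi_ZX)=\lambda a,\qquad a^\top v=1/s, \tag{3}$$

and so do the first, third, and fifth conditions in (2). Multiplying the first equation of (3) by $v^\top$ gives $\gamma E(\psi_ZZ)=\lambda/s$. Given (3), the second condition in (2) is therefore equivalent to

$$\lambda=s. \tag{4}$$

The theorems need nothing more. For the propositions, note that $\gamma\neq0$ and put $\kappa=\lambda/\gamma$. The two sets of conditions reduce to

$$E\big(\psi(v^\top X)X\big)=\kappa a,\qquad\text{with}\quad
\begin{cases}a^\top v=1&\text{for the M-portfolio,}\\ E\rho(v^\top X)=K&\text{for the S-portfolio.}\end{cases} \tag{5}$$

In the S-case we require $a^\top v>0$ and $\kappa\ne0$. The original variables are then recovered from $s=\lambda=1/(a^\top v)$, $(m,w)=sv$, and $\nu=-s^2/\kappa$.

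### 2.4. A simple example

Let $R=(Y_1+Y_2,\,Y_1-Y_2)^\top$, where $Y_1$ and $Y_2$ are independent standard normal variables, and take Tukey's loss. The two asset returns are then independent and normal. A portfolio has return $Y_1+tY_2$, where $t=w_1-w_2$.

A normal variable with variance at least one puts less mass on every interval $[-x,x]$, $x>0$, than a standard normal does, unless it is itself standard normal. Hence the constraint $E(\rho_Z)=K$ forces $s\ge1$, with equality only if $t=m=0$. The S-portfolio is thus $w=e/2$, with $m=0$ and $s=1$. It satisfies (5) with $\kappa=d$, where integration by parts gives

$$d:=E\big(\xi\psi(\xi)\big)=E\psi'(\xi)>0.$$

## 3. Analysis of portfolio weight sensitivity

In this section, we state the two linear systems and solve them. Fix a return $\hat r$, and let $E_h$ denote expectation under $F_h=(1-h)F+h\Delta_{\hat r}$, where $\Delta_{\hat r}$ is the point mass at $\hat r$. Consider solutions of (1) or (2) under $F_h$, for small $h\ge0$, that start at a given solution under $F$. As in DN, the IFs are their right derivatives at $h=0$. We write these as $\mathrm{IF}_w$ or $\dot w$, and so on.

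Put $\hat x=(-1,\hat r^\top)^\top$, $\hat z=v^\top\hat x$, $A=E(\psi'_ZXX^\top)$, and

$$B=\begin{pmatrix}A&a\\ a^\top&0\end{pmatrix}
=\begin{pmatrix}E(\psi'_Z)&-E(\psi'_ZR^\top)&0\\ -E(\psi'_ZR)&E(\psi'_ZRR^\top)&e\\ 0&e^\top&0\end{pmatrix}.$$

We use the customary condition for differentiating under an expectation; compare equation (5.8) of Fasano et al. (2012).

**Assumption 1.** *For some $\delta>0$, the variable $L=\|X\|^2\sup_{\|u-v\|\le\delta}|\psi'(u^\top X)|$ is integrable.*

The assumption holds if $\psi'$ is bounded and $R$ has finite second moments. It also holds if $F$ has bounded support, and so for every empirical distribution.

### 3.1. M-portfolio influence function

The first theorem is DN's Theorem 1, amended as described in the introduction. All proofs are in Appendix A.

**Theorem 1.** *Let $(m,w,\lambda)$ satisfy (1) and Assumption 1. Whenever the influence functions exist, they satisfy*

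$$B\begin{pmatrix}\mathrm{IF}_m\\ \mathrm{IF}_w\\ -\mathrm{IF}_\lambda\end{pmatrix}
=\begin{pmatrix}\psi_{\hat z}\\ \lambda e-\psi_{\hat z}\hat r\\ 0\end{pmatrix}. \tag{6}$$

The next proposition supplies existence and a closed form.

**Proposition 1.** *Let $(m,w,\lambda)$ satisfy (1) and Assumption 1.*

1. *If $B$ is invertible, then for each $\hat r$ and all small $h\geq 0$, conditions (1) under $F_h$ have a unique solution near $(m,w,\lambda)$, and its influence functions exist.*
2. *Suppose that $E(\psi'_Z)\ne0$, and put $\bar\mu=E(\psi'_ZR)/E(\psi'_Z)$ and $H=E\big(\psi'_Z(R-\bar\mu)(R-\bar\mu)^\top\big)$. If $H$ is invertible and $e^\top H^{-1}e\ne0$, then $B$ is invertible and*

$$\mathrm{IF}_w=\psi_{\hat z}\left(H^{-1}-\frac{H^{-1}ee^\top H^{-1}}{e^\top H^{-1}e}\right)(\bar\mu-\hat r). \tag{7}$$

**Remark 1.** DN's system has $+\mathrm{IF}_\lambda$ as its last unknown, although equation (42) in their proof has the sign used in (6). Their formula (26) lacks the second matrix in (7), and so in general violates $e^\top\mathrm{IF}_w=0$.

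**Remark 2.** The proof of Theorem 1 also works if $\psi$ is Lipschitz, $\psi$ is differentiable at $Z$ almost surely, and $E\|R\|^2<\infty$. One takes $L$ to be the Lipschitz constant times $\|X\|^2$. This covers Huber's loss, provided $Z$ has no atom at either kink of the score.

### 3.2. S-portfolio influence function

The second theorem is DN's Theorem 2, amended in the same way.

**Theorem 2.** *Let $(m,s,w,\nu,\lambda)$ satisfy (2) and Assumption 1. Whenever the influence functions exist, they satisfy $E(M)\,y=b$, where*

$$M=\begin{pmatrix}
-\frac{\nu}{s^2}\psi'_Z&-\frac{\nu}{s^2}(\psi_Z+\psi'_ZZ)&\frac{\nu}{s^2}\psi'_ZR^\top&\frac1s\psi_Z&0\\[2pt]
-\frac{\nu}{s^2}(\psi_Z+\psi'_ZZ)&-\frac{\nu}{s^2}(2\psi_ZZ+\psi'_ZZ^2)&\frac{\nu}{s^2}(\psi_Z+\psi'_ZZ)R^\top&\frac1s\psi_ZZ&0\\[2pt]
\frac{\nu}{s^2}\psi'_ZR&\frac{\nu}{s^2}(\psi_Z+\psi'_ZZ)R&-\frac{\nu}{s^2}\psi'_ZRR^\top&-\frac1s\psi_ZR&e\\[2pt]
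\frac1s\psi_Z&\frac1s\psi_ZZ&-\frac1s\psi_ZR^\top&0&0\\[2pt]
0&0&e^\top&0&0
\end{pmatrix}$$

*and*

$$y=\begin{pmatrix}\mathrm{IF}_m\\ \mathrm{IF}_s\\ \mathrm{IF}_w\\ \mathrm{IF}_\nu\\ -\mathrm{IF}_\lambda\end{pmatrix},\qquad
b=\begin{pmatrix}-\frac\nu s\psi_{\hat z}\\ -\frac\nu s\psi_{\hat z}\hat z-1\\ \lambda e+\frac\nu s\psi_{\hat z}\hat r\\ \rho_{\hat z}-K\\ 0\end{pmatrix}.$$

The next proposition shows that this system is governed by the smaller matrix $B$, now evaluated at the standardized return $Z$.

**Proposition 2.** *Let $(m,s,w,\nu,\lambda)$ satisfy (2) and Assumption 1. Then $E(M)$ is invertible if and only if $B$ is. In that case the following hold.*

1. *For each $\hat r$ and all small $h\geq 0$, conditions (2) under $F_h$ have a unique solution near the given one, and its influence functions exist.*
2. *Let $(q\;\;Q\;\;p)$ be the middle block row of $B^{-1}$, with $q,p\in\mathbb R^N$ and $Q\in\mathbb R^{N\times N}$. Then*

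$$\mathrm{IF}_s=\mathrm{IF}_\lambda=\nu(K-\rho_{\hat z}),\qquad
\mathrm{IF}_w=s\,\psi_{\hat z}\,(q-Q\hat r)+\frac{\mathrm{IF}_s}{s}\,(w-p). \tag{8}$$

3. *For Tukey's loss, $\mathrm{IF}_s$ is bounded, and $\mathrm{IF}_w$ is constant on the set $|\hat z|\ge c$ and grows at most linearly in $\hat r$. If also $N\ge2$ and $E(\psi'_Z)\ne0$, then $\mathrm{IF}_w$ is unbounded.*

**Remark 3.** DN print the $(4,3)$ block of $M$ with a plus sign. Because $E(\psi_ZR)$ is a multiple of $e$, this only adds a multiple of the fifth equation to the fourth. It changes neither the solutions nor the invertibility of the system. The sign of $\mathrm{IF}_\lambda$ does matter, since the two versions can both hold only where $\mathrm{IF}_\lambda=0$.

**Remark 4.** DN argue that $b$ is bounded because $z\psi(z)$ is bounded. But $b$ contains the vector $\psi_{\hat z}\hat r$, and $\hat r$ can be arbitrarily large while the portfolio return $w^\top\hat r$ stays fixed.

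### 3.3. Returning to the example

In the example of Section 2.4, write any linear form in $X$ as

$$u^\top X=-\beta_0+\beta_1Y_1+\beta_2Y_2,\qquad\text{so that}\quad a^\top u=\beta_1. \tag{9}$$

By symmetry,

$$u^\top Au=d\beta_0^2+E\big(\psi'(Y_1)Y_1^2\big)\beta_1^2+d\beta_2^2.$$

Thus $A$ is positive definite on the subspace $a^\top u=0$, which makes $B$ invertible. Hence $E(M)$ is invertible, and all the hypotheses of DN's Proposition 2 hold. Yet $E(\psi'_Z)=d>0$, so $\mathrm{IF}_w$ is unbounded by Proposition 2.

Adding a small heavy-tailed component to this example shows that Assumption 1 cannot simply be deleted from either theorem.

**Proposition 3.** *For the S-portfolio, take Tukey's loss. For the M-portfolio, take any even, convex, nonconstant $C^2$ loss that is affine on $[c,\infty)$ for some $c>0$. In each case there are a distribution of two returns and a solution of the optimality conditions with the following properties. All entries of the linear system are finite, and the influence functions exist for every $\hat r$. Nevertheless, the system fails for some $\hat r$, whichever sign is given to $\mathrm{IF}_\lambda$.*

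## 4. Conclusion

After division by the scale, the M- and S-portfolios solve the same vector equation and differ only in a scalar normalization. Under Assumption 1, one linearization of that equation gives both influence-function systems. In the nonsingular case with Tukey's loss, a single return has bounded influence on the S-estimate of risk. Its influence on the weights can be unbounded, because large asset returns may offset one another within the portfolio.

## Appendix A: Proofs

### A.1. Proof of Theorem 1

We carry out the limit for both portfolios at once. Let $v_h$ be the value of $v$ under $F_h$, and put $D=\dot v^\top X$. Let $f(u,x)$ be $\psi(u^\top x)x$ or, in the S-case, $\rho(u^\top x)$. By the definition of $F_h$,

$$\frac{E_hf(v_h,X)-Ef(v,X)}{h}=(1-h)\,E\,\frac{f(v_h,X)-f(v,X)}{h}+f(v_h,\hat x)-Ef(v,X).$$

On the ball $\|u-v\|\le\delta$, the first choice of $f(\cdot,X)$ has Lipschitz constant $L$. It is the gradient of the second, which therefore has Lipschitz constant $\|\psi_ZX\|+\delta L$. Both constants are integrable, and $\|v_h-v\|=O(h)$. Dominated convergence gives, at $h=0$,

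$$\frac{d}{dh}E_h\big(\psi(v_h^\top X)X\big)=E(\psi'_ZDX)+\psi_{\hat z}\hat x-E(\psi_ZX), \tag{10}$$

$$\frac{d}{dh}E_h\,\rho(v_h^\top X)=E(\psi_ZD)+\rho_{\hat z}-E(\rho_Z). \tag{11}$$

By (10) and the product rule, the derivative of (3) is

$$E(UX)-\dot\lambda a=\lambda a-\gamma\psi_{\hat z}\hat x,\qquad a^\top\dot v=-\dot s/s^2, \tag{12}$$

where $U=\gamma\psi'_ZD+\dot\gamma\psi_Z$. For the M-portfolio, $\gamma$ and $s$ are identically one. Then $E(UX)=A\dot v$, and (12) is (6). ∎

### A.2. Proof of Proposition 1

By Assumption 1 and dominated convergence, equations (5) under $F_h$ are continuously differentiable in $(v,\kappa,h)$ near the given solution. They are affine in $h$, so they extend to $h<0$. At the given solution, their Jacobian with respect to $(v,-\kappa)$ is $B$. Part 1 follows from the implicit function theorem.

For part 2, add $\bar\mu$ times the first row of (6) to the second. The last two rows become

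$$H\dot w-(\lambda+\dot\lambda)e=\psi_{\hat z}(\bar\mu-\hat r),\qquad e^\top\dot w=0.$$

Multiplying the first of these by $e^\top H^{-1}$ determines $\lambda+\dot\lambda$, and substituting back gives (7). The first row of (6) then determines $\dot m$. The linear system thus has exactly one solution, so $B$ is invertible. ∎

### A.3. Proof of Theorem 2

The definitions of $v$ and $\gamma$ give

$$\dot v=\frac{(\dot m,\dot w)-\dot s\,v}{s},\qquad D=\frac{R^\top\dot w-\dot m-Z\dot s}{s},\qquad \dot\gamma=\frac{\nu\dot s}{s^2}-\frac{\dot\nu}{s}. \tag{13}$$

So the first row of $M$ sends $y$ to $-U$, and the fourth sends it to $-\psi_ZD$. The second row is $Z$ times the first plus $\gamma$ times the fourth. Apart from its last block, the third row is $-R$ times the first. Hence

$$My=\big(-U,\;\;-UZ-\gamma\psi_ZD,\;\;UR-\dot\lambda e,\;\;-\psi_ZD,\;\;e^\top\dot w\big). \tag{14}$$

*Rows 1 and 3* of $E(M)y=b$ are the two blocks of the first equation in (12).

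*Rows 4 and 5* are the derivatives of the constraints $E(\rho_Z)=K$ and $e^\top w=1$, the former by (11).

*Row 2* follows from $\lambda=s$, which holds for every $h$. By (3) and (12),

$$\gamma E(\psi_ZD)=\lambda\,a^\top\dot v=-\dot s/s=-\dot\lambda\,a^\top v. \tag{15}$$

Since $\lambda a^\top v=1$, multiplying the first equation in (12) by $v^\top$ now gives

$$E(UZ)+\gamma E(\psi_ZD)=1-\gamma\psi_{\hat z}\hat z,$$

which is row 2 with both sides negated. ∎

### A.4. Proof of Proposition 2

Take an arbitrary vector $y=(\dot m,\dot s,\dot w,\dot\nu,-\dot\lambda)$, and define $\dot v$, $D$, and $\dot\gamma$ by (13). Identity (14) is algebraic, so it still holds. Also, $y\mapsto(\dot v,\dot\gamma,\dot s,\dot\lambda)$ is a linear bijection.

Consider the system $E(M)y=0$. Since $\kappa\neq0$, row 4 says that $a^\top\dot v=0$, and row 5 then says that $\dot s=0$. Rows 1 and 3 say that $E(UX)=\dot\lambda a$, and row 2 then says that $\dot\lambda=0$. As $E(UX)=\gamma A\dot v+\kappa\dot\gamma a$, the system is equivalent to

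$$\dot s=\dot\lambda=0,\qquad B\begin{pmatrix}\dot v\\ \kappa\dot\gamma/\gamma\end{pmatrix}=0.$$

So $E(M)$ is invertible exactly when $B$ is.

Part 1 follows as in A.2. The only change is that the last row of the Jacobian of (5) is multiplied by $\kappa\ne0$.

For part 2, row 4 of Theorem 2 gives $E(\psi_ZD)=K-\rho_{\hat z}$. By (4) and (15), $\dot\lambda=\dot s=\nu(K-\rho_{\hat z})$. Dividing the first equation of (12) by $\gamma$ and collecting the multiples of $a$, we obtain, for some scalar $\eta$,

$$B\begin{pmatrix}\dot v\\ \eta\end{pmatrix}=\begin{pmatrix}-\psi_{\hat z}\hat x\\ -\dot s/s^2\end{pmatrix}.$$

The last $N$ coordinates of $\dot v$ are therefore $\psi_{\hat z}(q-Q\hat r)-\dot s\,p/s^2$. Now (8) follows from $(\dot m,\dot w)=s\dot v+\dot s\,v$.

In part 3, only the unboundedness is not immediate from (8). Choose $u\in\mathbb R^N$ with $u\ne0$ and $w^\top u=0$. Suppose that $Qu=0$. Then $B(\alpha,0,\eta)=(0,u,0)$ for some scalars $\alpha$ and $\eta$. The first row gives $\alpha=0$, because $E(\psi'_Z)\ne0$. The second gives $u=\eta e$, so $\eta=w^\top u=0$ and $u=0$, a contradiction.

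Thus $Qu\ne0$. Along the line $\hat r=(m+sc/2)e+tu$ we have $\hat z=c/2$. By (8), $\mathrm{IF}_w$ is affine in $t$ on this line, with nonzero slope $-s\psi(c/2)Qu$. ∎

### A.5. Proof of Proposition 3

Keep $R=(Y_1+Y_2,Y_1-Y_2)^\top$. With probability $1-\varepsilon$, let $Y_1$ and $Y_2$ be independent standard normal variables. With probability $\varepsilon$, let them be independent, with $Y_1=\pm2c$ equally likely and $Y_2$ of density $|y|^{-3}$ on $|y|\ge1$.

In the coordinates (9), put $\Phi(\beta)=E\rho(u^\top X)$. Since $\psi$ is bounded and $E\|X\|<\infty$, the gradient of $\Phi$ with respect to $u$ is $E(\psi(u^\top X)X)$. The function $\Phi$ is even in $\beta_0$ and in $\beta_2$. Hence (5) holds at $(0,\beta_1,0)$, where $\beta_1=1$ in the M-case and $\beta_1>0$ solves $E\rho(\beta_1Y_1)=K$ in the S-case. In both cases $\kappa>0$, and $\beta_1\to1$ as $\varepsilon\to0$. For small $\varepsilon$ we have $\psi'_Z=0$ on the heavy-tailed component, so all entries of the system are finite.

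Let $\ell$ be the affine function that agrees with $\rho$ on $[c,\infty)$. For $z>c+|t|$, a change of variables gives

$$\int_{|y|\ge1}\rho(z+ty)\,|y|^{-3}\,dy=\rho(z)+t^2g(z),\qquad g(z)=\int_{-\infty}^{c}\frac{\rho(x)-\ell(x)}{(z-x)^3}\,dx.$$

The function $g$ is smooth on $(c,\infty)$. It is negative for Tukey's loss and positive for the convex loss. The case $z<-c-|t|$ is symmetric. Consequently $\Phi$ is $C^2$ near $(0,\beta_1,0)$, and its Hessian there is diagonal, with

$$\Phi_{00}=d_\varepsilon,\qquad \Phi_{22}=d_\varepsilon+2\varepsilon g(2c\beta_1),\qquad\text{where } d_\varepsilon=(1-\varepsilon)E\psi'(\beta_1\xi).$$

Both entries tend to $E\psi'(\xi)>0$ as $\varepsilon\to0$. Fix $\varepsilon>0$ small enough that both are positive. The implicit function argument of A.2 and A.4 then applies with this Hessian in place of $A$, so the IFs exist for every $\hat r$.

Write $\hat y_2=(\hat r_1-\hat r_2)/2$. Differentiating the $\beta_2$-component of (5) under $F_h$ gives

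$$\Phi_{22}\,\dot\beta_2=-\psi_{\hat z}\hat y_2.$$

On the other hand, either linear system implies that $E(UR)+\gamma\psi_{\hat z}\hat r$ is a multiple of $e$, whichever sign $\mathrm{IF}_\lambda$ carries. Multiplying this vector by $(\tfrac12,-\tfrac12)$ and using the symmetry of the distribution gives

$$d_\varepsilon\,\dot\beta_2=-\psi_{\hat z}\hat y_2.$$

Since $\Phi_{22}\ne d_\varepsilon$, the two equations are incompatible whenever $\psi_{\hat z}\hat y_2\ne0$. ∎

## References

Charnes, A., W. W. Cooper. 1962. Programming with linear fractional functionals. *Naval Research Logistics Quarterly* **9** 181–186.

Croux, C., A. Ruiz-Gazen. 2005. High breakdown estimators for principal components: The projection-pursuit approach revisited. *Journal of Multivariate Analysis* **95**(1) 206–226.

DeMiguel, V., F. J. Nogales. 2009. Portfolio selection with robust estimation. *Operations Research* **57**(3) 560–577. Manuscript OPRE-2007-02-106.

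Fasano, M. V., R. A. Maronna, M. Sued, V. J. Yohai. 2012. Continuity and differentiability of regression M functionals. *Bernoulli* **18**(4) 1284–1309.

Hampel, F. R., E. M. Ronchetti, P. J. Rousseeuw, W. A. Stahel. 1986. *Robust Statistics: The Approach Based on Influence Functions*. Wiley, New York.

Lopuhaä, H. P. 1989. On the relation between S-estimators and M-estimators of multivariate location and covariance. *Annals of Statistics* **17** 1662–1683.

Lopuhaä, H. P., V. Gares, A. Ruiz-Gazen. 2022. S-estimation in linear models with structured covariance matrices. arXiv:2208.01939.

Olsen, R. J. 1978. Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica* **46** 1211–1215.

Rousseeuw, P. J., V. J. Yohai. 1984. Robust regression by means of S-estimators. *Robust and Nonlinear Time Series Analysis*, Lecture Notes in Statistics 26. Springer, New York, 256–272.
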